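# A Short Proof of Lipschitz Continuity for Parameter-Dependent Poisson Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè, Csáji, Gerencsér, Gerencsér and Rásonyi proved that the normalized solution of a parameter-dependent Poisson equation is Lipschitz continuous in the parameter. They assume the drift and minorization conditions of Hairer and Mattingly, uniformly in the parameter, and weighted Lipschitz conditions on the kernel and the right hand side. We give a short, self-contained proof under the same assumptions. Subtracting one fixed measure from every row of the kernel turns it into a strict contraction in a weighted supremum norm. The Neumann series of this contraction yields the invariant measure, the solution and the Lipschitz bounds. No ergodic theorem is invoked, and nothing is lost in the constants.**

## I. Introduction

Many recursive algorithms in identification, adaptive control and learning look for a zero of $h_\theta=\mu_\theta^*(f_\theta)$, where $\mu_\theta^*$ is the invariant measure of a Markov kernel $P_\theta$. Their analysis by the method of Benveniste, Métivier and Priouret [1] relies on the Poisson equation

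$$(I-P_\theta^*)u_\theta(x)=f_\theta(x)-h_\theta. \tag{1}$$

Since the algorithm changes $\theta$ at every step, one needs $h_\theta$ and $u_\theta$ to be Lipschitz continuous in $\theta$.

Carè et al. [2, Theorem 2] established this under Assumptions 1–4 below, with detailed proofs in [3]. They start from the contraction theorem of Hairer and Mattingly [7]. They then estimate $P_\theta^n-P_{\theta'}^n$ on probability measures and on measures of total mass zero, and compare the series for $u_\theta$ and $u_{\theta'}$ term by term.

The literature offers two shorter routes. The first replaces the termwise comparison by a perturbation identity, as in Schweitzer [15], Glynn and Meyn [6], and Fort, Moulines and Priouret [4]. This requires an ergodic theorem as input. The elementary one in [7] is proved by comparing pairs of initial states, and it makes $I-P_\theta^*$ invertible only modulo constants, or on centered functions; see also [11].

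The second route subtracts the minorizing measure from the rows of the kernel that belong to the small set. This gives the non-negative residual kernel of Nummelin [14], used by Hervé and Ledoux [9], [10] for the invariant measure, the Poisson equation and their perturbations; see [5] for a probabilistic counterpart. The subtracted term now depends on the initial state, so the convergence of $P_\theta^n$ needs a further argument, such as the spectral one in [8]. That convergence cannot be skipped here, because the solution in [2] is the series $\sum_n(P_\theta^{*n}f_\theta-h_\theta)$.

We subtract a small multiple $\nu$ of the minorizing measure from *every* row, including the rows that do not dominate it. The resulting kernel $Q_\theta=P_\theta-\nu$ is signed, but it is a strict contraction (Lemma 1). As $\nu$ does not depend on $x$, this one estimate also gives the convergence of $P_\theta^n$. With $G_\theta=(I-Q_\theta^*)^{-1}$ we obtain

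$$h_\theta=\nu(G_\theta f_\theta),\qquad u_\theta=G_\theta f_\theta-\nu(G_\theta^2f_\theta).$$

As $\nu$ does not depend on $\theta$ either, Lipschitz continuity can be read off from these formulas.

Subtracting a kernel with identical rows is an old device. It underlies Doeblin's argument, Kemeny's generalized fundamental matrix [12], and deflated value iteration [13]. The weight $1+\beta V$ and the tuning of $\beta$ come from [7], and the perturbation identity we use is the classical one. Our contribution is Lemma 1, which we have not seen elsewhere, and the proof built on it.

Section II proves the contraction. Section III solves the Poisson equation and proves the main result, Theorem 2. Section IV deduces the extension [2, Theorem 7], in which drift and minorization are required only of a power of the kernel. Section V compares the arguments.

## II. A One-Step Contraction for Markov Chains

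Let $(\mathbf X,\mathcal A)$ be a non-empty measurable space, and let $P_\theta$, $\theta\in\Theta\subseteq\mathbb R^k$, be Markov kernels on it. We write $\eta(\varphi)=\int\varphi\,\mathrm d\eta$. As in [2], a kernel $P$ acts on measures and on functions by

$$(P\eta)(A)=\int P(x,A)\,\eta(\mathrm dx),\qquad (P^*\varphi)(x)=\int\varphi(y)\,P(x,\mathrm dy).$$

*Assumption 1 (Uniform Drift):* For some measurable $V:\mathbf X\to[0,\infty)$, $\gamma\in(0,1)$ and $K\ge0$, we have $P_\theta^*V\le\gamma V+K$ for all $\theta$.

*Assumption 2 (Local Minorization):* For some $R>2K/(1-\gamma)$, $\bar\alpha\in(0,1)$ and probability measure $\bar\mu$, we have $P_\theta(x,\cdot)\ge\bar\alpha\bar\mu$ for all $\theta$ and all $x\in\mathcal C:=\{V\le R\}$.

Fix $\beta>0$ with $\beta K<\bar\alpha$, and then $\alpha$ with

$$\max\left\{1-\bar\alpha+\beta K,\ \frac{2+\beta(\gamma R+2K)}{2+\beta R}\right\}\le\alpha<1. \tag{2}$$

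This is possible because $\gamma R+2K<R$. The choice in [2], where $\beta=\bar\alpha/(2K)$, is a special case. Put

$$W=1+\beta V,\qquad \kappa=\frac1{1-\alpha},\qquad M=1+\frac{\beta K}{1-\gamma}.$$

*Definition 1:* Let $\mathcal L_V$ and $\mathcal M_V$ be the Banach spaces of measurable functions $\varphi$ and of signed measures $\eta$ for which, respectively,

$$\|\varphi\|_\beta=\sup_x\frac{|\varphi(x)|}{W(x)}<\infty,\qquad \rho_\beta(\eta)=|\eta|(W)=\sup_{\|\varphi\|_\beta\le1}\eta(\varphi)<\infty.$$

The measure to be subtracted is

$$\nu=\frac{t}{\bar\mu(W)}\,\bar\mu,\qquad\text{where } t=1+\beta K-\alpha>0. \tag{3}$$

Here $\bar\mu(W)$ is finite. Indeed, the drift condition gives $\inf V\le\gamma\inf V+K$, so $\inf V<R$. Thus $\mathcal C$ contains a point $x$, and $\bar\alpha\bar\mu(W)\le P_\theta^*W(x)<\infty$.

Define the signed kernel $Q_\theta(x,\cdot)=P_\theta(x,\cdot)-\nu$, so that

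$$Q_\theta^*\varphi=P_\theta^*\varphi-\nu(\varphi),\qquad Q_\theta\eta=P_\theta\eta-\eta(\mathbf X)\,\nu.$$

**Lemma 1:** Under Assumptions 1 and 2, for all $\theta$ and $x$,

$$|Q_\theta(x,\cdot)|(W)\le\alpha W(x). \tag{4}$$

Consequently, $Q_\theta^*$ on $\mathcal L_V$ and $Q_\theta$ on $\mathcal M_V$ have norm at most $\alpha$.

*Proof:* The two lower bounds on $\alpha$ in (2) say exactly that $t\le\bar\alpha$ and $2t\le\beta(\alpha-\gamma)R$. In particular, $\alpha>\gamma$. By the drift condition,

$$P_\theta^*W\le1+\beta K+\beta\gamma V=\alpha W+t-\beta(\alpha-\gamma)V.$$

Hence $P_\theta^*W\le\alpha W+t$ on $\mathcal C$, and $P_\theta^*W\le\alpha W-t$ off $\mathcal C$. By (3), $\nu(W)=t$ and $\nu\le t\bar\mu\le\bar\alpha\bar\mu$.

If $x\in\mathcal C$, then $Q_\theta(x,\cdot)\ge0$, so the left side of (4) equals $P_\theta^*W(x)-t$. If $x\notin\mathcal C$, it is at most $P_\theta^*W(x)+t$, by the triangle inequality. Either way (4) holds.

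The bound on $Q_\theta^*$ is immediate, and that on $Q_\theta$ follows from $(Q_\theta\eta)(\varphi)=\eta(Q_\theta^*\varphi)$. ∎

The hypotheses of [2] are phrased in terms of the following quantities.

*Definition 2:* For a measurable function $\varphi$ and probability measures $\mu_1,\mu_2\in\mathcal M_V$, set

$$|||\varphi|||_\beta=\sup_{x,y}\frac{|\varphi(x)-\varphi(y)|}{W(x)+W(y)},\qquad \sigma_\beta(\mu_1,\mu_2)=\sup_{|||\varphi|||_\beta\le1}(\mu_1-\mu_2)(\varphi).$$

*Remark 1:* These quantities only serve to ignore additive constants. As noted in [7],

$$|||\varphi|||_\beta=\min_{c\in\mathbb R}\|\varphi-c\|_\beta. \tag{5}$$

The inequality "$\le$" is clear. Conversely, if $a=|||\varphi|||_\beta<\infty$, then $\sup(\varphi-aW)\le\inf(\varphi+aW)$, and any $c$ between these two numbers satisfies $|\varphi-c|\le aW$.

## III. Lipschitz Dependence of the Solution on the Parameter

By Lemma 1, the operators

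$$G_\theta=(I-Q_\theta^*)^{-1}=\sum_{n=0}^\infty Q_\theta^{*n}$$

on $\mathcal L_V$ have norm at most $\kappa$. We first fix $\theta$ and omit it from the notation.

**Theorem 1:** Let Assumptions 1 and 2 hold. Then $P$ has exactly one invariant probability measure $\mu^*$ in $\mathcal M_V$, and $\mu^*(W)\le M$. Let $|||f|||_\beta<\infty$ and $h=\mu^*(f)$. Then

$$|P^{*n}f(x)-h|\le\alpha^n\,|||f|||_\beta\,(W(x)+M), \tag{6}$$

so the series $u=\sum_{n\ge0}(P^{*n}f-h)$ converges absolutely in $\mathcal L_V$. Its sum is the only solution in $\mathcal L_V$ of $(I-P^*)u=f-h$ with $\mu^*(u)=0$. Moreover,

$$\mu^*(f)=\nu(Gf),\qquad u=Gf-\mu^*(Gf). \tag{7}$$

*Proof:* Define $\mu^*=\sum_{n\ge0}Q^n\nu\in\mathcal M_V$. The first formula in (7) then holds for every $f\in\mathcal L_V$. We have

$$\mu^*=\nu+Q\mu^*=P\mu^*+(1-\mu^*(\mathbf X))\,\nu.$$

Since $P$ preserves total mass and $\nu(\mathbf X)>0$, this forces $\mu^*(\mathbf X)=1$, and then $P\mu^*=\mu^*$.

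On measures of total mass zero, $P$ and $Q$ coincide. Hence, for every probability measure $\eta\in\mathcal M_V$,

$$P^n\eta-\mu^*=Q^n(\eta-\mu^*)\longrightarrow0. \tag{8}$$

Thus $\mu^*$ is a limit of probability measures, hence is one itself, and every invariant $\eta$ equals $\mu^*$. Integrating the drift condition gives $\mu^*(V)\le K/(1-\gamma)$, that is, $\mu^*(W)\le M$.

Take $\eta=\delta_x$ in (8) and integrate $f$:

$$P^{*n}f(x)-h=Q^{*n}f(x)-\mu^*(Q^{*n}f).$$

Lemma 1 bounds the right side by $\alpha^n\|f\|_\beta(W(x)+M)$. The left side is unchanged when a constant is added to $f$, so (5) gives (6). Summing the identity over $n$ gives the second formula in (7), and with it $\mu^*(u)=0$. Also,

$$(I-P^*)u=(I-P^*)Gf=(I-Q^*)Gf-\nu(Gf)=f-h.$$

Finally, if $\varphi\in\mathcal L_V$ is the difference of two solutions, then $\varphi=P^{*n}\varphi\to\mu^*(\varphi)$, so $\varphi$ is constant. ∎

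We now let $\theta$ vary, under the regularity conditions of [2].

*Assumption 3:* There is a constant $L_P$ such that $\sigma_\beta(P_\theta\delta_x,P_{\theta'}\delta_x)\le L_P|\theta-\theta'|\,W(x)$ for all $\theta,\theta',x$.

By (5), this is equivalent to

$$\|(P_\theta^*-P_{\theta'}^*)\varphi\|_\beta\le L_P|\theta-\theta'|\,\|\varphi\|_\beta,\qquad\varphi\in\mathcal L_V. \tag{9}$$

*Assumption 4:* There are constants $K_f$ and $L_f$ such that the measurable functions $f_\theta$ satisfy $|||f_\theta|||_\beta\le K_f$ and $\|f_\theta-f_{\theta'}\|_\beta\le L_f|\theta-\theta'|$ for all $\theta,\theta'$.

Different values of $\beta>0$ give comparable weights, so the validity of these two assumptions does not depend on $\beta$.

**Theorem 2:** Let Assumptions 1–4 hold. Let $h_\theta=\mu_\theta^*(f_\theta)$, and let $u_\theta=\sum_{n\ge0}(P_\theta^{*n}f_\theta-h_\theta)$ be the solution of (1) given by Theorem 1. Then, for all $\theta,\theta'$ and $x$,

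$$|h_\theta-h_{\theta'}|\le L_h|\theta-\theta'|,\qquad |u_\theta(x)-u_{\theta'}(x)|\le L_u(1+\beta V(x))\,|\theta-\theta'|, \tag{10}$$

where

$$L_h=M(L_f+\kappa L_PK_f),\qquad L_u=\kappa(1+M)L_f+\kappa^2(1+2M)L_PK_f.$$

*Proof:* Fix $\theta,\theta'$ and put $\Delta=|\theta-\theta'|$. Subtracting the same constant from $f_\theta$ and $f_{\theta'}$ changes none of the differences in (10). By (5), we may therefore assume $\|f_{\theta'}\|_\beta\le K_f$.

Since $Q_\theta^*-Q_{\theta'}^*=P_\theta^*-P_{\theta'}^*$, for any $\varphi,\varphi'\in\mathcal L_V$ we have

$$G_\theta\varphi-G_{\theta'}\varphi'=G_\theta g,\qquad g:=\varphi-\varphi'+(P_\theta^*-P_{\theta'}^*)G_{\theta'}\varphi', \tag{11}$$

as one checks by applying $I-Q_\theta^*$ to both sides. Integrating (11) against $\nu$ gives, by (7),

$$\mu_\theta^*(\varphi)-\mu_{\theta'}^*(\varphi')=\mu_\theta^*(g). \tag{12}$$

By (9), $\|g\|_\beta\le\|\varphi-\varphi'\|_\beta+\kappa L_P\Delta\|\varphi'\|_\beta$.

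First take $(\varphi,\varphi')=(f_\theta,f_{\theta'})$. Then $\|g\|_\beta\le D\Delta$, where $D=L_f+\kappa L_PK_f$. Writing $v_\theta=G_\theta f_\theta$, we get from (12) and (11)

$$|h_\theta-h_{\theta'}|\le MD\Delta,\qquad\|v_\theta-v_{\theta'}\|_\beta\le\kappa D\Delta.$$

Next take $(\varphi,\varphi')=(v_\theta,v_{\theta'})$. As $\|v_{\theta'}\|_\beta\le\kappa K_f$, (12) gives

$$|\mu_\theta^*(v_\theta)-\mu_{\theta'}^*(v_{\theta'})|\le M(\kappa D+\kappa^2L_PK_f)\Delta.$$

By (7), $u_\theta=v_\theta-\mu_\theta^*(v_\theta)$. Since $W\ge1$, adding the last two bounds gives $\|u_\theta-u_{\theta'}\|_\beta\le L_u\Delta$. ∎

## IV. Relaxing the Drift Condition to Several Steps

A common Lyapunov function may be available only for a power of the kernel. The next condition combines Assumptions 5 and 6 of [2].

*Assumption 5:* For some integer $r\ge1$, the kernels $P_\theta^r$ satisfy Assumptions 1 and 2. With the same $V$, there are constants $\gamma_1,K_1\ge0$ such that $P_\theta^*V\le\gamma_1V+K_1$ for all $\theta$.

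In this section $\beta$ is chosen for the kernels $P_\theta^r$.

**Theorem 3:** Let Assumptions 3, 4 and 5 hold. Then each $P_\theta$ has exactly one invariant probability measure $\mu_\theta^*$ in $\mathcal M_V$. With $h_\theta=\mu_\theta^*(f_\theta)$, the series $u_\theta=\sum_{n\ge0}(P_\theta^{*n}f_\theta-h_\theta)$ converges absolutely in $\mathcal L_V$ and solves (1). The bounds (10) hold with some constants $L_h,L_u$ independent of $\theta,\theta'$ and $x$.

*Proof:* The operators $P_\theta^*$ on $\mathcal L_V$ have norm at most $\max\{\gamma_1,1+\beta K_1\}$, and they are Lipschitz in $\theta$ by (9). Sums and products of bounded Lipschitz families are bounded and Lipschitz. This applies to $P_\theta^{*r}$ and to $S_\theta=\sum_{j<r}P_\theta^{*j}$. In particular, $P_\theta^r$ satisfies Assumption 3.

Put $F_\theta=S_\theta f_\theta$. Given $\theta'$, choose $c$ with $\|f_{\theta'}-c\|_\beta\le K_f$. The identities

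$$F_{\theta'}-rc=S_{\theta'}(f_{\theta'}-c),\qquad F_\theta-F_{\theta'}=S_\theta(f_\theta-f_{\theta'})+(S_\theta-S_{\theta'})(f_{\theta'}-c)$$

show that $F_\theta$ satisfies Assumption 4.

Let $\mu_\theta^*$ be the invariant measure of $P_\theta^r$ from Theorem 1. The probability measure $P_\theta\mu_\theta^*\in\mathcal M_V$ is also $P_\theta^r$-invariant, so it equals $\mu_\theta^*$. Uniqueness for $P_\theta$ follows from uniqueness for $P_\theta^r$.

Apply (6) to the kernel $P_\theta^r$ and the functions $P_\theta^{*j}f_\theta$, $0\le j<r$, each of which has mean $h_\theta$. This shows that the series for $u_\theta$ converges absolutely in $\mathcal L_V$. Applying $I-P_\theta^*$ to it term by term gives (1). Grouping its terms in blocks of length $r$ gives

$$u_\theta=\sum_{n\ge0}\bigl(P_\theta^{*nr}F_\theta-rh_\theta\bigr),\qquad rh_\theta=\mu_\theta^*(F_\theta).$$

Theorem 2, applied to $P_\theta^r$ and $F_\theta$, now yields (10). ∎

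## V. Discussion

The proof of Theorem 2 contains a single stability estimate, (4), which concerns one initial state and one step. It needs no comparison of pairs of states, no regeneration or spectral argument, and no estimate of $P_\theta^n-P_{\theta'}^n$.

The contraction theorem of [7] comes out as a by-product, with the same constant. Indeed, for probability measures $\mu_1,\mu_2\in\mathcal M_V$,

$$\rho_\beta(P_\theta\mu_1-P_\theta\mu_2)=\rho_\beta\bigl(Q_\theta(\mu_1-\mu_2)\bigr)\le\alpha\,\rho_\beta(\mu_1-\mu_2).$$

The factor $2$ in the condition $R>2K/(1-\gamma)$ also has a direct meaning here. The measure $\nu$ must be heavy enough to cancel the drift constant on $\mathcal C$. Off $\mathcal C$, the drift must then absorb both that constant and the weight of $\nu$.

As for the Lipschitz constants, our $L_h$ equals the one obtained in [3]. The constant given there for $u_\theta$ is $\kappa(1+M)(L_f+2\kappa L_PK_f)$, which exceeds our $L_u$ by $\kappa^2L_PK_f$.
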